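# Tight Complexity of Stochastic Minimax Optimization without Dual Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns smooth stochastic minimax problems that are non-convex in the primal variable and non-concave in the dual variable. The dual problem is assumed to satisfy the Polyak–Łojasiewicz (PL) condition or the restricted secant inequality (RSI), with condition number $\kappa$. The best known sample complexities for finding an $\epsilon$-stationary point scale as $\kappa^2\epsilon^{-4}$ under PL and $\kappa^3\epsilon^{-4}$ under RSI, whereas strong concavity allows $\kappa\epsilon^{-4}$. We ask: *what does it cost to give up concavity?* We prove that every randomized algorithm needs $\Omega(\kappa^2\epsilon^{-4})$ stochastic gradients, even if both conditions hold and function values are exact. We match this bound under RSI up to logarithms of $\kappa$. Under PL, we show that one further term, of order $\kappa^3\epsilon^{-2}$ up to logarithms of $\kappa$, is necessary and sufficient.

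## 1 Introduction

Minimax optimization underlies adversarial training, robust learning and many other methods in machine learning. These methods solve

$$\min_x\ \Phi(x),\qquad \Phi(x):=\max_y f(x,y),\tag{1}$$

where $f$ is smooth and is accessed through stochastic gradients. Since $f$ is non-convex in $x$, the usual goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$. When $f$ is strongly concave in $y$, the leading term of the complexity is at most linear in the dual condition number $\kappa$ [21], and tight lower bounds have recently appeared [20, 22].

However, an adversary represented by a neural network does not give a concave objective. Concavity is therefore often replaced by the PL condition [13, 17] or by RSI, which is also called one-point strong concavity [16]. The known guarantees then lose at least one factor of $\kappa$. With exact gradients, Pan and Li [15] showed that PL problems are harder than strongly concave ones. Their bound concerns the $\epsilon^{-2}$ term, while the $\epsilon^{-4}$ term dominates under noise.

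This leaves the following question: *what is the optimal stochastic complexity of (1) when the dual problem is not concave?* Two obstacles arise. (i) A hard instance must force a long sequence of difficult maximizations, while the dual condition holds at every $(x,y)$. (ii) Under RSI, the dual solution can move $\kappa$ times faster than $x$, so following it accurately at every iteration is too expensive. Our contributions are as follows.

1. We prove an $\Omega(\kappa^2\epsilon^{-4})$ lower bound for all randomized algorithms. Hence the leading term of smoothed gradient descent ascent [17] is optimal under PL. The same construction gives the optimal leading term $\kappa^4\epsilon^{-4}$ under the error bound (EB) condition.
2. We give an algorithm with complexity $\widetilde O(\kappa^2\epsilon^{-4})$ under RSI. It follows the dual solution only coarsely and removes the resulting bias by occasional accurate solves.
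3. We determine the second term under PL. It is $\widetilde\Theta(\kappa^3\epsilon^{-2})$, and it is needed even when $x$ is a scalar and $\Phi$ is convex.

**Table 1.** Complexity of reaching $\|\nabla\Phi\|\le\epsilon$ when $\sigma\ge\epsilon$. Here $\mathcal N=L\Delta\sigma^2/\epsilon^4$ and $\mathcal M=\sigma^2/\epsilon^2$, with parameters defined in Section 3. Logarithmic factors are omitted. Starred entries show only the leading term.

| Dual condition | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| PL | $\kappa^2\mathcal N+\kappa^5\mathcal M$ [17] | $\kappa^2\mathcal N+\kappa^3\mathcal M$ | $\kappa^2\mathcal N+\kappa^3\mathcal M$ |
| RSI | $\kappa^3\mathcal N$ [16]\* | $\kappa^2\mathcal N$ | $\kappa^2\mathcal N$ |
| EB | $\kappa^4\mathcal N$ via [17]\* | $\kappa^4\mathcal N$\* | $\kappa^4\mathcal N$ |

## 2 Related Work

We discuss only the work closest to our results and techniques.

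**Minimax Algorithms.** For strongly concave duals, stochastic gradient descent ascent has complexity $O(\kappa^3\epsilon^{-4})$ [10], and SAPD+ reduces the leading factor to $\kappa$ [21]. Nouiehed et al. [13] studied PL duals with exact gradients. Yang et al. [17] analyzed the smoothed method of [19] under PL and obtained $O(\kappa^2\epsilon^{-4})$ for stationarity of $f$. Their conversion to stationarity of $\Phi$ costs a further $\widetilde O(\kappa^5\epsilon^{-2})$. Qi et al. [16] tracked the distance to the dual solution set under RSI and obtained a bound cubic in the inverse RSI modulus.

Our upper bounds use the potential of [17, 19] and the distance tracking of [16]. They also use multilevel bias reduction [3, 4], the Moreau envelope analysis of [6], and recursive regularization [1].

**Lower Bounds.** Chain constructions for non-convex minimization are due to Carmon et al. [5]. Arjevani et al. [2] slowed them down with Bernoulli noise. Strongly concave minimax problems were treated in [9, 20, 22]. By [21], that class cannot yield a leading factor larger than $\kappa$.

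Lower bounds for minimization are known for quasar-convex functions [7] and under PL-type conditions [12, 14, 18]. The closest work is [15], which inserts a dual PL block into each link of a primal chain and proves an $\Omega(\kappa\epsilon^{-2})$ bound with exact gradients. We keep this architecture, and build blocks that accommodate noise, randomized queries, PL and RSI together.

## 3 Preliminaries

**Notations.** Vector norms are Euclidean and matrix norms are spectral. The letters $c,C$ denote positive absolute constants, which may change between occurrences, and $\lesssim$ hides such a constant. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, $Y(x)=\arg\max_y f(x,y)$ and $\kappa=L/\mu\ge2$.

**Assumption 1.**

- (a) The variables are unconstrained, $\nabla f$ is $L$-Lipschitz in $(x,y)$, and every $Y(x)$ is nonempty.
- (b) $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.
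- (c) A query at $(x,y)$ returns $f(x,y)$ and an unbiased estimate of $\nabla f(x,y)$ with mean squared error at most $\sigma^2$. Each query uses fresh randomness.

**Assumption 2.** One of the following holds for all $(x,y)$.

- (PL) $\|\nabla_y f(x,y)\|^2\ge2\mu\,(\Phi(x)-f(x,y))$.
- (RSI) $\langle\nabla_y f(x,y),\bar y-y\rangle\ge\mu\|\bar y-y\|^2$ for some point $\bar y\in Y(x)$ nearest to $y$.
- (EB) $\|\nabla_y f(x,y)\|\ge\mu\operatorname{dist}(y,Y(x))$.

**Remark:** Strong concavity implies all three conditions. Local conditions of this type hold for wide neural networks [11].

Let $\mathcal Q_{\rm PL}$ be the smallest query budget with which a randomized algorithm returns $\hat x$ satisfying $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $2/3$, on every PL instance of every dimension. Define $\mathcal Q_{\rm RSI}$ and $\mathcal Q_{\rm EB}$ in the same way. The algorithm knows $L,\mu,\Delta,\sigma$ and $\epsilon$.

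We use the scaled distance and the Moreau envelope

$$d(x,y)=L\operatorname{dist}(y,Y(x)),\qquad P(z)=\min_x\{\Phi(x)+L\|x-z\|^2\}.$$

The objective defining $P$ is a maximum of $L$-strongly convex functions, so it has a unique minimizer $\pi(z)$. It is standard that $\nabla P(z)=2L(z-\pi(z))$ and that $\nabla P$ is $O(L)$-Lipschitz. Also, $\inf\Phi\le P\le\Phi$.

## 4 The Construction and Lower Bounds

Our construction uses one chain twice, once for each player. Fix a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$\Gamma(r)=\psi(8r),\quad \chi(r)=\psi(4r),\quad w(r)=(1-r^2/16)_+^3,\quad q(z)=\tfrac12\big(1-\psi(\|z\|)\big)\|z\|^2 .$$

Put $\theta=1/(8\|\psi'\|_\infty)$. Then $\theta\le1/8$ and $\theta|\chi'|\le1/2$.

**The chain.** Let $v=(v_1,\dots,v_N)$ consist of unit vectors in $\mathbb R^D$. For $z\in(\mathbb R^D)^N$, let $r_j=\|z_j-v_j\|$ and $r_0=0$, and set

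$$H_N^v(z)=\sum_{j=1}^N\big[q(z_j)+1-\Gamma(r_{j-1})\,w(r_j)\big].\tag{2}$$

Bringing $z_{j-1}$ close to $v_{j-1}$ turns on an attraction of $z_j$ toward $v_j$. We rescale the chain by a parameter $a\in[0,1]$:

$$h^v(a,y)=\frac{a^2}{N}H_N^v\Big(\frac{\sqrt N\,y}{a}\Big)\quad(a>0),\qquad h^v(0,y)=\tfrac12\|y\|^2.\tag{3}$$

At $a=0$ this function contains no information about $v$.

**The minimax instance.** Let $N=2n$ be even. Take unit vectors $u_t$ and $v_{t,j}$ in $\mathbb R^D$ for $t\le T$ and $j\le N$. The variables are $x_t\in\mathbb R^D$ and $y_t\in(\mathbb R^D)^N$. Put

$$\rho_t=\|x_t-u_t\|,\qquad\rho_0=0,\qquad a_t=\chi(\rho_{t-1}),\qquad h_t=h^{v_t}(a_t,y_t),$$

and define

$$f(x,y)=\sum_{t=1}^T\Big[\theta\big(q(x_t)+1-\Gamma(\rho_{t-1})\,w(\rho_t)\,\chi(h_t)\big)-h_t\Big].\tag{4}$$

Finding $u_{t-1}$ turns on the $t$-th dual chain. The attraction toward $u_t$ becomes visible only after half of that chain is solved. The block $y_t$ enters (4) only through a decreasing function of $h_t$ with slope in $[-1,-1/2]$. This is why the coupling preserves the dual conditions.

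**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $\kappa\ge C$, $L\Delta\ge C\epsilon^2$ and every $\sigma\ge0$,*

$$\min\{\mathcal Q_{\rm PL},\mathcal Q_{\rm RSI}\}\ge c\,\frac{\kappa L\Delta}{\epsilon^2}\Big(1+\frac{\kappa\sigma^2}{\epsilon^2}\Big),\qquad \mathcal Q_{\rm EB}\ge c\,\frac{\kappa^2L\Delta}{\epsilon^2}\Big(1+\frac{\kappa^2\sigma^2}{\epsilon^2}\Big).$$

*The instances for the first bound satisfy PL and RSI together, have a unique dual maximizer, and have an $L$-smooth $\Phi$.*

**Remark:** On these instances $\|\nabla\Phi\|\le\frac32\|\nabla P\|$, so the first bound also holds for stationarity of the Moreau envelope. By Lemma 2(b), it also holds for the criterion $\|\nabla_xf\|\le\epsilon$, $\|\nabla_yf\|\le\epsilon/\sqrt\kappa$ used in [17].

Under PL, a single dual chain can also hide a small shift that has a large effect on $\nabla\Phi$. This gives a term that does not depend on $\Delta$.

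**Theorem 2.** *Under the conditions of Theorem 1, $\mathcal Q_{\rm PL}\ge c\,\kappa^3\sigma^2/\epsilon^2$. This holds even for instances with scalar $x$ and convex $\Phi$.*

Both theorems are proved in Appendix A.

## 5 Stochastic Algorithm and Analysis

### 5.1 Algorithm Design

Since $\Phi$ is only $O(\kappa L)$-smooth, gradient descent on it uses steps of size about $1/(\kappa L)$. For stationarity of $P$, such steps tolerate gradient variance $\kappa\epsilon^2$, provided that the bias is $O(\epsilon)$. We therefore control the bias and the variance separately.

Set $\nu=\kappa$ under RSI and $\nu=\kappa^2$ under PL. Let $\gamma=1/(5000\kappa^4)$ and $K=\lceil\kappa\log(2\kappa/\gamma)\rceil$. For $\delta>0$ and $1\le m\le\kappa$, the procedure $\mathrm{Est}(x,y;\delta,m)$ uses

$$J=\lfloor\log_2m\rfloor,\qquad \delta_j^2=\frac{2^{J-j}\delta^2}{J+1},\qquad B_j=\Big\lceil\frac{3\nu\sigma^2}{\delta_j^2}\Big\rceil\qquad(0\le j\le J).$$

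Level $j$ starts at $y$ and takes $K$ stochastic ascent steps on $f(x,\cdot)$, with step size $1/L$ and batch size $B_j$. Call the result $y^{(j)}$. Let $G_j$ be the average of $B_j$ fresh stochastic $x$-gradients at $(x,y^{(j)})$. With independent $\zeta_j\sim\mathrm{Bernoulli}(2^{-j})$, the procedure returns

$$G=G_0+\sum_{j=1}^J2^j\zeta_j\,(G_j-G_{j-1}),\qquad y^+=y^{(0)}.\tag{5}$$

It draws the $\zeta_j$ first and computes only the levels needed in (5).

> **Algorithm 1.** Input: an accuracy $\epsilon_0$. Set $\delta=c\epsilon_0$ and $T=\lceil\kappa L\Delta/\delta^2\rceil$.
>
> **Phase I under RSI.** Start at $x_0=0$, $y_0=0$. For $t=0,\dots,T-1$, compute
> $$(G,y_{t+1})=\mathrm{Est}(x_t,y_t;\delta,\kappa),\qquad x_{t+1}=x_t-\frac{G}{16\kappa L}.$$
> Let $(z,y)$ be a uniformly chosen pair $(x_t,y_t)$ with $t<T$.
>
> **Phase I under PL.** Start at $(x,y,z)=0$ and set $\eta=c/L$. At each step, average $B=\lceil\kappa\sigma^2/\delta^2\rceil$ stochastic gradients at $(x,y)$ to obtain $(G_x,G_y)$. Update simultaneously
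> $$x\leftarrow x-\eta\big(G_x+2L(x-z)\big),\qquad y\leftarrow y+\frac\eta4G_y,\qquad z\leftarrow z+\frac{\eta L}{32\kappa}(x-z).$$
> First take $\lceil C\kappa\log\kappa\rceil$ steps with $z$ held at $0$, and then take $T$ full steps. Keep $(z,y)$ from the start of a uniformly chosen full step.
>
> **Phase II.** Let $S=\lfloor\log_2\kappa\rfloor$, $\epsilon_1=\epsilon_0/(S+1)$ and $z_0=z$. For $s=0,\dots,S$, set
> $$\lambda_s=2^sL,\qquad m_s=\kappa/2^s,\qquad F_s(x)=\Phi(x)+\sum_{i=0}^s\lambda_i\|x-z_i\|^2 .$$
> Starting at $z_s$, take $\lceil48m_s\log(8\kappa^2)\rceil$ gradient steps on $F_s$ with step size $1/(12\kappa L)$. Estimate $\nabla\Phi(x)$ by $\mathrm{Est}(x,y;\epsilon_1/8,m_s)$, always with the same $y$. Call the last iterate $z_{s+1}$.
>
> **Output:** $\hat x=z_{S+1}$.

### 5.2 Convergence Analysis

Phase I makes $\nabla P(z)$ small, and Phase II converts this into a small gradient of $\Phi$. Neither phase uses function values.

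**Theorem 3.** *Suppose $\epsilon\le\sigma$ and $\epsilon^2\le L\Delta$. Algorithm 1 with $\epsilon_0=\epsilon/66$ gives*

$$\mathcal Q_{\rm RSI}\lesssim\frac{\kappa^2L\Delta\sigma^2}{\epsilon^4}\log^3\kappa+\frac{\kappa^2\sigma^2}{\epsilon^2}\log^7\kappa,\qquad \mathcal Q_{\rm PL}\lesssim\frac{\kappa^2L\Delta\sigma^2}{\epsilon^4}+\frac{\kappa^3\sigma^2}{\epsilon^2}\log^7\kappa .$$

The proof is in Appendix B. EB with modulus $\mu$ implies PL with modulus $\mu^2/L$ by Lemma 4. The three theorems therefore give the following result.

**Corollary 1.** *Suppose $\kappa\ge C$, $\epsilon\le\sigma$ and $L\Delta\ge C\epsilon^2$. Up to powers of $\log\kappa$,*

$$\mathcal Q_{\rm PL}=\widetilde\Theta\Big(\frac{\kappa^2L\Delta\sigma^2}{\epsilon^4}+\frac{\kappa^3\sigma^2}{\epsilon^2}\Big),\qquad \mathcal Q_{\rm RSI}=\widetilde\Theta\Big(\frac{\kappa^2L\Delta\sigma^2}{\epsilon^4}\Big).$$

*If also $L\Delta/\epsilon^2\ge\kappa\log^7\kappa$, then $\mathcal Q_{\rm PL}=\Theta(\kappa^2L\Delta\sigma^2/\epsilon^4)$. If also $L\Delta/\epsilon^2\ge\kappa^2\log^7\kappa$, then $\mathcal Q_{\rm EB}=\Theta(\kappa^4L\Delta\sigma^2/\epsilon^4)$.*

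**Remark:** Treating RSI as a special case of PL would give the factor $\kappa^4$. The corollary shows that this reduction is tight for EB but loses a factor $\kappa^2$ for RSI.

## 6 Conclusions

We have determined the stochastic complexity of minimax optimization under the PL condition and the restricted secant inequality, up to logarithms of the condition number. In both cases the leading factor is $\kappa^2$. Our matching bounds assume $\sigma\ge\epsilon$, and we do not determine the complexity under RSI with exact gradients. The lower bounds use high-dimensional instances and do not cover oracles that also satisfy mean-squared smoothness.

## Appendix A. Verification of the Lower Bounds

All constants in this appendix are independent of $D,N,T$ and the hidden unit vectors.

**Lemma 1.** *The function $H=H_N^v$ is nonnegative and $C$-smooth, and $H(v)=0$. For every $z$,*

$$\langle\nabla H(z),z-v\rangle\ge\frac cN\|z-v\|^2,\qquad \|\nabla H(z)\|\ge\frac{\max_jr_j}{384}\ge\frac{\|z-v\|}{384\sqrt N}.$$

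**Lemma 2.** *The function (4) has the following properties.*

- *(a) Its unique dual maximizer is $y_t^*=a_tv_t/\sqrt N$, and $\Phi=\theta H_T^u$. Both $f$ and $\Phi$ are $\ell$-smooth for an absolute constant $\ell$.*
- *(b) It satisfies PL and RSI with modulus $c/N$, and EB with modulus $c/\sqrt N$.*
- *(c) Assumption 1(b) holds with $\Delta=T$.*
- *(d) If $\rho_T\ge1/2$, then $\|\nabla\Phi(x)\|\ge c_0:=\theta/768$.*

We next define the oracle. Each $\mathbb R^D$-block of a query, either $x_t$ or $y_{t,j}$, has its own hidden vector. For a generic block $z$ with hidden vector $v$, the chain rule writes the corresponding block of $\nabla f$ as $\alpha z+\beta v$. The value of $f$ and all coefficients $\alpha,\beta$ depend only on the norms of the blocks and their inner products with their own hidden vectors.

A query *hits* $v$ if $\langle z,v\rangle^2>\frac34\|z\|^2$. Equivalently, some multiple of $z$ is at distance less than $1/2$ from $v$. The *front* of the query is the pair

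$$t^*=1+\max\{t:u_t\text{ is hit}\},\qquad j^*=1+\max\{j:v_{t^*,j}\text{ is hit}\},$$

where $\max\emptyset=0$. The oracle draws $\xi\sim\mathrm{Bernoulli}(p)$ and returns the gradient with the coefficient of $v_{t^*,j^*}$ multiplied by $\xi/p$. If $t^*>T$ or $j^*>N$, it returns the exact gradient.

**Lemma 3.** *This oracle is unbiased and has variance at most $C(1-p)/(Np)$. Draw the hidden vectors independently and uniformly from the unit sphere. If $D\ge CTN(Q+1)$, then the output of any algorithm making $Q$ queries hits $u_T$ with probability at most $\frac1{20}+\frac{pQ}{Tn}$.*

### A.1 Proof of Lemma 1

Each summand of (2) is nonnegative, vanishes at $v$, and is twice continuously differentiable with Hessian norm at most $C$. Each block occurs in at most two summands, so $H$ is $C$-smooth. Differentiating gives

$$\nabla_jH=\nabla q(z_j)+k_j(z_j-v_j),\qquad k_j=-\frac{\Gamma(r_{j-1})w'(r_j)+\Gamma'(r_j)w(r_{j+1})}{r_j}\in[0,C].\tag{6}$$

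The second term in the numerator is absent for $j=N$, and $k_j$ is defined by continuity at $r_j=0$.

The vector $\nabla q(z_j)$ is a nonnegative multiple of $z_j$ and vanishes when $\|z_j\|\le1$. Hence $\langle\nabla q(z_j),z_j-v_j\rangle\ge0$, and every $I_j:=\langle\nabla_jH,z_j-v_j\rangle$ is nonnegative. Two stronger bounds hold.

- If $r_j\ge3$, then $\nabla q(z_j)=z_j$, so $I_j\ge r_j^2-r_j\ge\frac23r_j^2$.
- If $r_j\le3$ and $r_{j-1}\le1/8$, then $I_j\ge-w'(r_j)r_j=\frac38r_j^2(1-r_j^2/16)^2\ge r_j^2/16$.

Let $\bar r=\max_jr_j$. If $\bar r\ge3$ or $\bar r\le1/8$, choose an index $j$ attaining the maximum. Otherwise, choose the first $j$ with $r_j>1/8$. In every case $r_j\ge\bar r/24$ and $I_j\ge r_j^2/16$, so $\|\nabla_jH\|\ge r_j/16$. Both claims follow from $\bar r^2\ge\|z-v\|^2/N$. ∎

### A.2 Proof of Lemma 2

**Smoothness.** Write $H_N^v(z)=\frac12\|z\|^2+A(z)$. Then $|A|\le CN$, $\|\nabla A\|\le C\sqrt N$ and $\|\nabla^2A\|\le C$. Moreover, $A$ is locally independent of any block with $\|z_j\|>5$. The remaining blocks have total norm at most $5\sqrt N$, so

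$$|\langle\nabla A,z\rangle|\le CN,\qquad\|\nabla^2A\,z\|\le C\sqrt N,\qquad|z^\top\nabla^2A\,z|\le CN.$$

For $a>0$, put $z=\sqrt Ny/a$ and $b(a,y)=a^2A(z)/N$. Thus $h^v=\frac12\|y\|^2+b$, and

$$\nabla_yb=\frac{a\nabla A}{\sqrt N},\qquad\partial_ab=\frac aN\big(2A-\langle\nabla A,z\rangle\big),\qquad\nabla_y^2b=\nabla^2A,$$

$$\partial_a\nabla_yb=\frac{\nabla A-\nabla^2A\,z}{\sqrt N},\qquad\partial_a^2b=\frac{2A-2\langle\nabla A,z\rangle+z^\top\nabla^2A\,z}{N}.$$

Therefore $|b|\le Ca^2$, $\|\nabla b\|\le Ca$ and $\|\nabla^2b\|\le C$. Extended by zero at $a=0$, the function $b$ is bounded and has a bounded Lipschitz gradient for $a\in[0,1]$.

Since $a_t$ has bounded first and second derivatives in $x_{t-1}$, the function $h_t$ is $C$-smooth in $(x_{t-1},y_t)$. The factor $\chi(h_t)$ vanishes unless $\|y_t\|\le C$, and $\nabla h_t$ is bounded on that region. Hence $\chi(h_t)$ is bounded and has a bounded Lipschitz gradient. The same holds for $\Gamma(\rho_{t-1})w(\rho_t)$. Each summand of (4) is thus $C$-smooth. Each block occurs in at most two summands, so $f$ is $C$-smooth.

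**The dual problem.** The derivative of (4) with respect to $h_t$ is $-s_t$, where

$$s_t=1+\theta\,\Gamma(\rho_{t-1})w(\rho_t)\chi'(h_t)\in[1/2,1].$$

So $f$ is maximized exactly when every $h_t$ is zero. By Lemma 1 this means $y=y^*$. Then $\Phi=\theta H_T^u$, which completes (a).

The two inequalities of Lemma 1 that involve $\|z-v\|$ are invariant under the scaling (3), and they are immediate at $a=0$. Since $\nabla_{y_t}f=-s_t\nabla_{y_t}h_t$, summing over $t$ gives

$$\langle\nabla_yf,y^*-y\rangle\ge\frac cN\|y-y^*\|^2,\qquad\|\nabla_yf\|^2\ge\frac cN\|y-y^*\|^2.$$

These are RSI and EB. PL follows from $\Phi-f\le\frac\ell2\|y-y^*\|^2$. This proves (b).

For (c), we have $0\le\inf\Phi\le\Phi(0)\le T$. At the origin, $h_1\le1$ and $h_t=0$ for $t\ge2$, so $\Phi(0)-f(0,0)\le1$. Part (d) is Lemma 1 applied to $H_T^u$. ∎

### A.3 Proof of Lemma 3

By (6), the coefficient of $v_{t,j}$ in $\nabla f$ is $s_ta_tk_j/\sqrt N$, with $k_j$ evaluated at $\sqrt Ny_t/a_t$. It is zero when $a_t=0$. Its magnitude is at most $C/\sqrt N$, which gives the variance bound. Unbiasedness follows from $\mathbb E[\xi/p]=1$.

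An answer *reveals* a hidden vector if that vector's coefficient in the answer is nonzero. Let $\tau(v)$ be the first round that reveals $v$, or $\infty$ if there is none. Treat the output as query $Q+1$, with dual part zero.

**Unrevealed vectors are unlikely to be hit.** Fix one hidden vector $v$. Condition on all other hidden vectors and on the random seeds of the algorithm and the oracle. Consider an auxiliary run in which the multiple of $v$ is deleted from every gradient answer. Its queries agree with the true queries through round $\tau(v)$.

Let $z^1,z^2,\dots$ be the query blocks associated with $v$ in the auxiliary run. Each $z^i$ is a function of the earlier inner products $\langle z^{i'},v\rangle$, $i'<i$. Apply Gram–Schmidt to obtain $e_1,\dots,e_{Q+1}$. When a block lies in the preceding span, choose a new orthogonal unit vector by a fixed rule.

Given $\langle e_1,v\rangle,\dots,\langle e_{i-1},v\rangle$, the vectors $e_1,\dots,e_i$ are determined. The remaining component of $v$ is rotationally invariant in a space of dimension $D-i+1$. Hence

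$$\mathbb E\sum_{i=1}^{Q+1}\langle e_i,v\rangle^2\le\frac{Q+1}{D-Q}.$$

A hit forces this sum to exceed $3/4$. Apply Markov's inequality and a union bound over the $T(N+1)$ hidden vectors. With probability at least $19/20$, every hit of a vector occurs strictly after the first round that reveals it. Call this event $\mathcal G$.

**The order of revelation.** Work on $\mathcal G$, and suppose $\tau(v_{t,j})<\infty$. In that round $a_t>0$, so $u_{t-1}$ is hit if $t>1$. Also $k_j\ne0$ and $v_{t,j}$ is not hit. By (6), $\Gamma(r_{j-1})>0$, so $v_{t,j-1}$ is hit if $j>1$. Both predecessors were therefore revealed earlier.

Now suppose $\tau(u_t)<\infty$. In that round $\rho_t\ge1/2$, so $\Gamma'(\rho_t)=\chi'(\rho_t)=0$. The coefficient of $u_t$ can then be nonzero only if $\Gamma(\rho_{t-1})\chi(h_t)>0$. This implies $a_t=1$ and $H_N^{v_t}(\sqrt Ny_t)<n$. If no $v_{t,j}$ with $j\ge n$ were hit, each of the last $n$ summands of (2) would be at least one. So some such vector is hit, and $\tau(v_{t,n})<\tau(u_t)$.

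Consequently, if the output hits $u_T$, then

$$\tau(v_{1,1})<\dots<\tau(v_{1,n})<\tau(u_1)<\tau(v_{2,1})<\dots<\tau(v_{T,n})<\tau(u_T)\le Q.$$

Consider round $\tau(v_{t,j})$ with $j\le n$. No $u_{t'}$ with $t'\ge t$ and no $v_{t,j'}$ with $j'\ge j$ has been revealed earlier, so none of them is hit. The predecessors $u_{t-1}$ and $v_{t,j-1}$ are hit whenever they exist. Thus the front is $(t,j)$, and $\xi=1$ in this round.

At least $Tn$ rounds therefore have $\xi=1$. By Markov's inequality, this has probability at most $pQ/(Tn)$. ∎

### A.4 Proof of Theorem 1

For $g>0$, let $\lambda=\ell g/L$ and replace $f$ by $g\lambda f(\cdot/\lambda)$, scaling the oracle accordingly. The new function is $L$-smooth. Gradients are multiplied by $g$, values by $\ell g^2/L$, and the three dual moduli by $L/\ell$. Choose

$$g=\frac{2\epsilon}{c_0},\qquad T=\Big\lfloor\frac{L\Delta}{\ell g^2}\Big\rfloor,\qquad n=\lfloor c\kappa\rfloor,\qquad p=\min\Big\{1,\frac{Cg^2}{N\sigma^2}\Big\},$$

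with $p=1$ if $\sigma=0$. The hypotheses ensure $T,n\ge1$. By Lemmas 2 and 3, Assumption 1 holds, and PL and RSI hold with modulus $\mu$.

If $Q\le Tn/(4p)$, the output hits $u_T$ with probability at most $3/10$. When it does not, Lemma 2(d) gives $\|\nabla\Phi(\hat x)\|\ge2\epsilon$. Hence the algorithm succeeds with probability at most $3/10$ for some fixed choice of hidden vectors. Finally,

$$\frac{Tn}{p}\gtrsim\frac{NL\Delta}{\epsilon^2}\Big(1+\frac{N\sigma^2}{\epsilon^2}\Big),$$

which proves the first bound. For EB, Lemma 2(b) allows $n=\lfloor c\kappa^2\rfloor$, which proves the second. ∎

### A.5 Proof of Theorem 2

Let $h(y)=h^v(1,y)$, with minimizer $y^*$. For $\omega\in\{-1,0,1\}$, a scalar primal variable $x$, and dual variables $(s,y)$ with $s\in\mathbb R$, define

$$f_\omega(x,s,y)=xs-\frac{s^2}{2N}+\theta\omega\,\chi(h(y))\sin\frac{s}{\sqrt N}-h(y).$$

By the bounds in A.2, this function is $\ell$-smooth after enlarging $\ell$. Its derivative with respect to $h$ lies in $[-3/2,-1/2]$. Maximizing over $y$ therefore gives $y=y^*$ and leaves

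$$\varphi(s)=xs-\frac{s^2}{2N}+\theta\omega\sin\frac s{\sqrt N},$$

which is $\frac1{2N}$-strongly concave. The primal function $\Phi_\omega$ is a maximum of affine functions, so it is convex. We have $\Phi_\omega\ge0$, $\Phi_\omega(0)\le\theta$ and $f_\omega(0,0,0)\ge-1$. Both initial gaps are thus at most $2$.

**The PL condition.** We have $|\varphi'(s)-\partial_sf_\omega|\le\theta(1-\chi(h))/\sqrt N$ and $(1-\chi(h))^2\le4h$. Hence

$$\Phi_\omega-f_\omega\le N\varphi'(s)^2+\tfrac32h\le2N(\partial_sf_\omega)^2+2h\le CN\|\nabla_{(s,y)}f_\omega\|^2.$$

The last step uses $h\le CN\|\nabla h\|^2$, from Lemma 1, and $\|\nabla_yf_\omega\|\ge\frac12\|\nabla h\|$.

**A stationary point identifies the sign.** We have $\Phi_\omega'(x)=s^*$, where $s^*$ maximizes $\varphi$. Writing $r=s^*/\sqrt N$, the optimality condition is $\sqrt Nx=r-\theta\omega\cos r$. If $\omega=\pm1$ and $|\Phi_\omega'(x)|\le\theta\sqrt N/2$, then $|r|\le\theta/2<\theta\cos r$. Therefore $\operatorname{sign}(x)=-\omega$.

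**The sign is hidden.** Use the oracle of Lemma 3 on the single chain $v$. Whenever $\chi(h)=0$, also $\chi'(h)=0$, so the answer is the same for all three values of $\omega$.

Apply the argument of A.3 to the run with $\omega=0$. A query with $\chi(h)>0$ must hit some $v_j$ with $j\ge n$. On $\mathcal G$, this requires $n$ rounds with $\xi=1$. If $Q\le n/(20p)$, such a query occurs with probability at most $1/10$.

Otherwise, the runs for $\omega=1$ and $\omega=-1$ with the same seeds have the same output, and at most one of them succeeds. Their success probabilities sum to at most $11/10$. So the success probability is below $2/3$ for some $\omega$ and $v$.

Rescale as in A.4, with $n=\lfloor c\kappa\rfloor$ and $g=2\epsilon/(\theta\sqrt N)$. The initial gaps become $O(\epsilon^2/(NL))\le\Delta$. The variance constraint holds with $p=\min\{1,C\epsilon^2/(N^2\sigma^2)\}$. Thus $n/p\gtrsim\kappa^3\sigma^2/\epsilon^2$. ∎

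## Appendix B. Convergence Analysis of Algorithm 1

The first lemma collects standard consequences of the dual conditions; see [8, 13].

**Lemma 4.** *PL and RSI each imply EB with the same modulus, and each implies $\Phi-f\ge\frac\mu2\operatorname{dist}(y,Y(x))^2$. EB implies PL with modulus $\mu^2/L$. Under EB, $\Phi$ is $2\kappa L$-smooth, and*

$$\|\nabla_xf(x,y)-\nabla\Phi(x)\|\le d(x,y),\qquad d(x',y)\le d(x,y)+\kappa L\|x-x'\|.\tag{7}$$

In the remaining lemmas, PL or RSI holds, $\epsilon_0\le\sigma$, and $\epsilon_0^2\le L\Delta$.

**Lemma 5.** *Let $\delta\le\sigma$ and $\mathcal E=\delta^2+\gamma\,d(x,y)^2$. The output of $\mathrm{Est}(x,y;\delta,m)$ satisfies*

$$\|\mathbb EG-\nabla\Phi(x)\|^2\le\mathcal E,\qquad\mathbb E\|G-\nabla\Phi(x)\|^2\le9m\mathcal E,\qquad\mathbb E\,d(x,y^+)^2\le m\mathcal E.$$

*Its expected number of queries is $O\big(\kappa\nu\sigma^2\log^3\kappa/(m\delta^2)\big)$.*

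**Lemma 6.** *The output of Phase I satisfies*

$$\|\nabla P(z)\|_{L^2}\le\epsilon_0,\qquad\|d(z,y)\|_{L^2}\le\kappa\epsilon_0.\tag{8}$$

*Its expected cost is $O(\kappa^2L\Delta\sigma^2\epsilon_0^{-4}\log^3\kappa)$ under RSI, and $O(\kappa^2L\Delta\sigma^2\epsilon_0^{-4}+\kappa^2\sigma^2\epsilon_0^{-2}\log\kappa)$ under PL.*

**Lemma 7.** *Given (8), Phase II returns $\hat x$ with $\|\nabla\Phi(\hat x)\|_{L^2}\le22\epsilon_0$. Its expected cost is $O(\kappa\nu\sigma^2\epsilon_0^{-2}\log^7\kappa)$.*

### B.1 Proof of Lemma 4

A smooth function satisfying PL with modulus $\mu$ has optimality gap at least $\mu/2$ times the squared distance to its solution set [8, Theorem 2 and its proof]. Together with PL, this gives EB.

RSI gives EB by Cauchy–Schwarz. Every interior point of the segment from $y$ to $\bar y$ has $\bar y$ as its unique nearest maximizer. Integrating RSI along this segment gives the quadratic growth bound.

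Smoothness gives $\Phi-f\le\frac L2\operatorname{dist}(y,Y(x))^2$, so EB implies PL with modulus $\mu^2/L$.

For $\bar y\in Y(x)$, EB yields $\operatorname{dist}(\bar y,Y(x'))\le\|\nabla_yf(x',\bar y)\|/\mu\le\kappa\|x-x'\|$. This proves the second inequality in (7). It also shows that $0\le\Phi(x')-f(x',\bar y)\le\frac12L\kappa^2\|x-x'\|^2$. Hence $\nabla\Phi(x)=\nabla_xf(x,\bar y)$ for every $\bar y\in Y(x)$. The first inequality in (7) and the smoothness bound $L(1+\kappa)\le2\kappa L$ follow. ∎

### B.2 Proof of Lemma 5

Fix $x$. Write $d=d(x,y)$ and $\Lambda=2L(\Phi(x)-f(x,y))$, so that $\Lambda\le d^2\le\kappa\Lambda$. One ascent step with batch size $B$ gives

$$\mathbb E\Lambda_+\le\Lambda-\|\nabla_yf\|^2+\sigma^2/B.$$

Under PL, this is at most $(1-1/\kappa)\Lambda+\sigma^2/B$. Under RSI, comparison with the current nearest maximizer gives

$$\mathbb Ed_+^2\le(1-2/\kappa)d^2+\|\nabla_yf\|^2+\sigma^2/B.$$

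Adding the two inequalities yields $\mathbb E(d_+^2+\Lambda_+)\le(1-1/\kappa)(d^2+\Lambda)+2\sigma^2/B$. In either case, iteration gives

$$\mathbb E\,d(x,y^{(j)})^2\le2\kappa e^{-K/\kappa}d^2+2\nu\sigma^2/B_j\le\gamma d^2+\tfrac23\delta_j^2.$$

The case $j=0$ proves the claim about $y^+$. By (7) and $\sigma^2/B_j\le\delta_j^2/3$, we also have $\mathbb E\|G_j-\nabla\Phi(x)\|^2\le\gamma d^2+\delta_j^2$.

For the analysis, regard all levels as computed independently of the $\zeta_j$. Conditional on the levels, $G$ has mean $G_J$, which proves the bias bound. Moreover,

$$\mathbb E\|G-\nabla\Phi(x)\|^2\le\mathcal E+\sum_{j=1}^J2^j\,\mathbb E\|G_j-G_{j-1}\|^2\le\mathcal E+\sum_{j=1}^J2^j(4\gamma d^2+6\delta_j^2)\le9m\mathcal E.$$

Level $j$ is needed with probability at most $2^{1-j}$ and costs $(K+1)B_j$ queries. The expected cost is therefore $O\big(K(1+\nu\sigma^2(J+1)^2/(m\delta^2))\big)$. The stated bound follows from $m\le\nu$ and $\delta\le\sigma$. ∎

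### B.3 Proof of Lemma 6 under RSI

Let $\eta=1/(16\kappa L)$, and define

$$d_t=d(x_t,y_t),\qquad\mathcal E_t=\delta^2+\gamma d_t^2,\qquad R_t=\|\nabla P(x_t)\|^2+\|\nabla\Phi(x_t)\|^2/\kappa.$$

Write $\mathbb E_t$ for expectation given the past. Strong convexity of the proximal objective gives $\langle\nabla\Phi(x),x-\pi(x)\rangle\ge L\|x-\pi(x)\|^2$. Use $\pi(x_t)$ as a candidate in the definition of $P(x_{t+1})$. Lemma 5 and Young's inequality then give

$$\mathbb E_tP(x_{t+1})\le P(x_t)-\frac\eta4\|\nabla P(x_t)\|^2+\eta\mathcal E_t+L\eta^2\,\mathbb E_t\|G\|^2.$$

Smoothness of $\Phi$ similarly gives

$$\mathbb E_t\Phi(x_{t+1})\le\Phi(x_t)-\frac\eta2\|\nabla\Phi(x_t)\|^2+\frac\eta2\mathcal E_t+\kappa L\eta^2\,\mathbb E_t\|G\|^2.$$

Since $\mathbb E_t\|G\|^2\le2\|\nabla\Phi(x_t)\|^2+18\kappa\mathcal E_t$, the potential $U=P+\Phi/\kappa$ satisfies

$$\mathbb E_tU(x_{t+1})\le U(x_t)-\frac\eta4R_t+4\eta\mathcal E_t.$$

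We have $U(0)-\inf U\le2\Delta$. Therefore

$$\sum_{t<T}\mathbb ER_t\le128\kappa L\Delta+16\sum_{t<T}\mathbb E\mathcal E_t.\tag{9}$$

By (7), $d_{t+1}\le d(x_t,y_{t+1})+\|G\|/16$, so

$$\mathbb E_td_{t+1}^2\le3\kappa\mathcal E_t+\kappa R_t/64.\tag{10}$$

Quadratic growth gives $d_0^2\le2\kappa L\Delta$. Since $\kappa\gamma\le1/6$, summing (10) gives

$$\sum_{t<T}\mathbb E\mathcal E_t\le2T\delta^2+L\Delta+\frac1{192}\sum_{t<T}\mathbb ER_t.$$

Substitute this into (9). By the choice of $T$, the averages of $\mathbb ER_t$ and $\mathbb E\mathcal E_t$ are $O(\delta^2)$. By (10), the average of $\mathbb Ed_t^2$ is $O(\kappa\delta^2)$. This proves (8) when $\delta/\epsilon_0$ is a small enough constant. The cost is $T$ times the bound of Lemma 5 with $m=\nu=\kappa$. ∎

### B.4 Proof of Lemma 6 under PL

We use the potential of [17, 19]. Let

$$\mathcal L(x,y,z)=f(x,y)+L\|x-z\|^2,\qquad\Psi(y,z)=\min_x\mathcal L(x,y,z),\qquad V=\mathcal L-2\Psi+2P(z).$$

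Let $x^\circ(y,z)$ be the minimizer defining $\Psi$. By strong convexity, it is $1$-Lipschitz in $y$ and $2$-Lipschitz in $z$. We have $\nabla_y\Psi=\nabla_yf(x^\circ,y)$ and $\nabla_z\Psi=2L(z-x^\circ)$. Thus $V$ is $O(L)$-smooth. Since $\Psi\le\min\{\mathcal L,P\}$, we also have $V\ge P\ge\inf\Phi$.

Define

$$\mathbf a=\nabla_x\mathcal L,\quad\mathbf b=\nabla_y\Psi,\quad\mathbf b'=\nabla_yf(x,y),\quad\mathbf c=2L(z-x),\quad R=\|\mathbf a\|^2+\|\mathbf b\|^2+\|\mathbf c\|^2/\kappa.$$

Smoothness and strong convexity give $\|\mathbf b'-\mathbf b\|\le L\|x-x^\circ\|\le\|\mathbf a\|$. Strong convexity of the proximal objective and PL at $(x^\circ,y)$ give

$$P(z)-\Psi(y,z)+\frac L2\|x^\circ-\pi(z)\|^2\le\Phi(x^\circ)-f(x^\circ,y)\le\frac{\|\mathbf b\|^2}{2\mu}.\tag{11}$$

In particular, $L^2\|x^\circ-\pi(z)\|^2\le\kappa\|\mathbf b\|^2$.

The mean update is $\eta\mathbf e$, where $\mathbf e=(-\mathbf a,\ \mathbf b'/4,\ -\mathbf c/(64\kappa))$. Also,

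$$\nabla V=\big(\mathbf a,\ \mathbf b'-2\mathbf b,\ \mathbf c+4L(x^\circ-\pi(z))\big).$$

Using $\langle\mathbf b'-2\mathbf b,\mathbf b'\rangle=\|\mathbf b'-\mathbf b\|^2-\|\mathbf b\|^2$, we obtain

$$\langle\nabla V,\mathbf e\rangle\le-\|\mathbf a\|^2+\frac{\|\mathbf a\|^2-\|\mathbf b\|^2}{4}-\frac{\|\mathbf c\|^2/2-8\kappa\|\mathbf b\|^2}{64\kappa}\le-\frac R{128}.$$

Since $\|\mathbf e\|^2\le2R$, a small enough $\eta=c/L$ gives

$$\mathbb EV_+\le V-\frac{\eta R}{256}+\frac{C\eta\sigma^2}{B}.\tag{12}$$

While $z$ is held fixed, the same calculation gives (12) with $R$ replaced by $\|\mathbf a\|^2+\|\mathbf b\|^2$.

**The initial steps.** Put $W=V-P=(\mathcal L-\Psi)+(P-\Psi)$. Strong convexity and (11) give $W\le(\|\mathbf a\|^2+\|\mathbf b\|^2)/(2\mu)$. At the origin,

$$\|\mathbf a\|^2\le2\|\nabla\Phi(0)\|^2+2d(0,0)^2\le12\kappa L\Delta.$$

So initially $\mathcal L-\Psi\le6\kappa\Delta$ and $P-\mathcal L\le\Delta$, which gives $W\le13\kappa\Delta$. During the initial steps, (12) gives $\mathbb EW_+\le(1-\eta\mu/128)W+C\eta\sigma^2/B$. After $O(\kappa\log\kappa)$ steps, $\mathbb EW\le\Delta+C\sigma^2/(\mu B)\lesssim\Delta$. At that point $\mathbb EV-\inf\Phi\lesssim\Delta$.

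**The full steps.** Summing (12) shows that the selected iterate satisfies $\mathbb ER\lesssim L\Delta/T+\sigma^2/B\lesssim\delta^2/\kappa$. Finally,

$$\|\nabla P(z)\|\le\|\mathbf c\|+2\|\mathbf a\|+2\sqrt\kappa\,\|\mathbf b\|\lesssim\sqrt{\kappa R},$$

$$d(z,y)\le\kappa\|\nabla_yf(z,y)\|\le\kappa\big(\|\mathbf b\|+\|\mathbf a\|+\|\mathbf c\|/2\big)\lesssim\kappa\sqrt{\kappa R}.$$

This proves (8) when $\delta/\epsilon_0$ is a small enough constant. The cost is $O((T+\kappa\log\kappa)B)$. ∎

### B.5 Proof of Lemma 7

The function $F_s$ is $\lambda_s$-strongly convex and $6\kappa L$-smooth. Let $z_s^*$ be its minimizer. We prove by induction that

$$\|z_{s+1}-z_s^*\|_{L^2}\le\epsilon_1/\lambda_s.\tag{13}$$

By (8), $\|z_0-z_0^*\|_{L^2}\le\epsilon_0/(2L)$. For $s\ge1$, optimality of $z_s^*$ for $F_s$ and of $z_{s-1}^*$ for $F_{s-1}$ gives $\|z_s^*-z_s\|\le\|z_{s-1}^*-z_s\|$. Suppose (13) holds at all stages before $s\ge1$. Then

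$$\|z_s^*-z_s\|_{L^2}\le\frac{2\epsilon_1}{\lambda_s},\qquad\|z_1-z_0\|_{L^2}\le\frac{3\epsilon_0}{2L},\qquad\|z_{i+1}-z_i\|_{L^2}\le\frac{3\epsilon_1}{\lambda_i}\quad(1\le i<s).\tag{14}$$

Hence $\|z_s^*-z\|_{L^2}\le5\epsilon_0/L$, and this also holds for $s=0$. By (7) and (8), $\|d(z_s^*,y)\|_{L^2}\le6\kappa\epsilon_0$.

Within stage $s$, let $x$ be the current iterate and $e=x-z_s^*$. Write $\eta=1/(12\kappa L)$ and $\delta=\epsilon_1/8$, so that $\eta m_s=1/(12\lambda_s)$. Convexity and smoothness give $\|\nabla F_s(x)\|^2\le6\kappa L\langle\nabla F_s(x),e\rangle$. Conditional on the past, Lemma 5 gives

$$\mathbb E\|e_+\|^2\le(1-\eta\lambda_s)\|e\|^2+2\eta\sqrt{\mathcal E}\,\|e\|+18\eta^2m_s\mathcal E\le\Big(1-\frac{\eta\lambda_s}2\Big)\|e\|^2+\frac{4\eta\mathcal E}{\lambda_s}.$$

By (7), $\mathcal E\le\delta^2+2\gamma\,d(z_s^*,y)^2+2\gamma\kappa^2L^2\|e\|^2$. Our choice of $\gamma$ and the bound $S+1\le\kappa$ imply $72\gamma\kappa^2\epsilon_0^2\le\delta^2$ and $8\gamma\kappa^2\le1/4$. Taking full expectations,

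$$\mathbb E\|e_+\|^2\le\Big(1-\frac1{48m_s}\Big)\mathbb E\|e\|^2+\frac{8\eta\delta^2}{\lambda_s}.$$

The fixed point of this recursion is $\epsilon_1^2/(2\lambda_s^2)$. The initial value is at most $4\kappa^2\epsilon_1^2/\lambda_s^2$. The prescribed number of steps therefore gives (13), completing the induction.

For the output,

$$\nabla\Phi(\hat x)=\nabla F_S(\hat x)-2\sum_{i=0}^S\lambda_i(\hat x-z_i).$$

The first term has $L^2$ norm at most $6\kappa L\epsilon_1/\lambda_S\le12\epsilon_1$. The last bound in (14) now holds for all $1\le i\le S$. It gives $\|\hat x-z_i\|_{L^2}\le6\epsilon_1/\lambda_i$ for $i\ge1$, and $\|\hat x-z_0\|_{L^2}\le5\epsilon_0/L$. Thus

$$\|\nabla\Phi(\hat x)\|_{L^2}\le12(S+1)\epsilon_1+10\epsilon_0=22\epsilon_0.$$

There are $O(\log\kappa)$ stages. Stage $s$ calls $\mathrm{Est}$ a total of $O(m_s\log\kappa)$ times, each at expected cost $O(\kappa\nu\sigma^2\log^5\kappa/(m_s\epsilon_0^2))$. Summing proves the cost bound. ∎

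### B.6 Proof of Theorem 3

With $\epsilon_0=\epsilon/66$, Lemmas 6 and 7 give $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2/9$, at the expected costs stated in the theorem. Stop the algorithm if it exceeds nine times its expected cost bound. By Markov's inequality, stopping early and ending with $\|\nabla\Phi(\hat x)\|>\epsilon$ each have probability at most $1/9$. The algorithm therefore succeeds with probability at least $7/9$ within the claimed budget. ∎
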